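# Decision making with a biased lottery: A classification of mistake bounds under limited feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that sees only the consequences of its own decisions usually explores at random. In criminal justice, the available randomness, such as the assignment of cases to judges, has unknown odds that may depend on the very outcome being predicted. Ensign et al. (2018) asked how stable mistake bounds are under such randomness, and how to treat feedback more complicated than keep-or-release.

We answer both questions for every finite partial monitoring problem in which one of many models is correct. If the odds of the learner's lottery can be distorted by a factor $\Gamma$, the optimal number of mistakes is $T^{\alpha(\Gamma)}$ up to logarithmic factors, where $\alpha$ is a step function. We determine exactly which exponents occur with a fair lottery, with a biased one away from finitely many jumps, and with none. The jumps can be prescribed almost freely. Recidivism prediction has exponent $1/2$ throughout. Predictive policing has exponent $1/3$ under every finite bias, and cannot be learned without a lottery.

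**Keywords:** Partial monitoring, mistake bounds, weak randomness, predictive policing, recidivism prediction

## 1. Introduction

A parole board never learns what a detained person would have done, and a police department does not see the crime in regions it leaves unpatrolled. Learning algorithms compensate by making some decisions at random.

Ensign et al. (2018) placed both problems in the framework of partial monitoring. Their $\sqrt T$ mistake bound for recidivism prediction requires random release. They noted that random assignment of judges is an imperfect substitute, and asked whether the bound survives weaker randomness. They also asked about risk scores, whose feedback can be much more complicated. In this paper, we treat the two questions together.

**The problems.** We allow the defects of a lottery to depend on the case, the history and the outcome. The last of these matters because a judge may notice something that the models do not.

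**Definition 1 (Biased Lottery)** *A lottery has bias $\Gamma$ if the odds between any two decisions are within a factor $\Gamma$ of the odds that the learner requested.*

**Definition 2 (Stability Problem)** *Given a decision problem and $N$ models, one of which is correct, determine how the optimal mistake bound depends on $\Gamma$.*

**Contributions.** We show that the mistake bound of every finite problem is $T^{\alpha(\Gamma)}(\log N)^{1-\alpha(\Gamma)}$, up to a factor of $\log T$, for a nondecreasing step function $\alpha$ (Theorem 6). Our main result identifies its possible values (Theorems 11 and 16).

| Lottery | The exponents that occur |
|---|---|
| fair | $E_2=(\mathbb Q\cap[0,\frac23])\cup\{1,\frac34,\frac57,\frac7{10},\dots\}$ |
| biased, away from jumps | $E_1=(\mathbb Q\cap[0,\frac12])\cup\{1,\frac23,\frac35,\frac47,\dots\}$ |
| none | $E_0=\{0\}\cup\{1,\frac12,\frac13,\frac14,\dots\}$ |

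The three rows follow one formula:
$$E_s=\Big(\mathbb Q\cap\Big[0,\frac s{s+1}\Big]\Big)\cup\Big\{\frac{sn+1}{(s+1)n+1}:n=0,1,2,\dots\Big\}.$$

Almost nothing else constrains $\alpha$. For example, there is a problem with exponent $0.01$ under a fair lottery and exponent $1$ under every biased one.

The two motivating problems are stable under bias, but they differ in their need for a lottery. If some patrol policy catches all crime, predictive policing has mistake bound $T^{1/3}$ under every finite bias, while deterministic learners fail (Theorem 17). If the models predict the outcome itself, as in recidivism prediction, the lottery never affects the exponent, whatever the feedback (Theorem 18).

## 2. Related Work

The regret of a finite partial monitoring game is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Lattimore (2022) found other exponents in infinite games, and the exponent $4/7$ in a finite game under Rustichini's regret. Balagopalan et al. (2026) study contextual versions. Censored allocation is also known as the dark pool problem (Agarwal et al., 2010). The randomized algorithms in these works assume a fair lottery.

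Mistake bounds for apple tasting are due to Helmbold et al. (2000), and were classified by Raman et al. (2024). Chase and Mehalel (2025) showed that deterministic learners attain the same exponent $1/2$. Filmus et al. (2024) compare deterministic and randomized learners under bandit feedback. Set-valued models appear in Appel and Kosoy (2025) and Pour et al. (2026).

Definition 1 is the sensitivity model of Rosenbaum (2002), applied in each round. It is also close to the random source of Santha and Vazirani (1986). Kallus and Zhou (2018) use a related model for offline policy learning, and Lakkaraju et al. (2017) use variation among judges for offline evaluation.

Section 5 adapts known methods to biased lotteries. Trading loss against information is due to Russo and Van Roy (2016), and was developed for Hellinger distance by Foster et al. (2021). Our algorithm is a form of exploration by optimization (Lattimore and Szepesvári, 2020). Our lower bound uses a stopping argument like that of Lattimore (2022). The classification rests on the rounding argument and the constructions of Sections 6 and 7.

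## 3. Background

A finite partial monitoring problem has finite sets $A$ of actions and $Y$ of outcomes, a feedback function $H:A\times Y\to\Sigma$, and a loss $L:A\times Y\to[0,\infty)$. Action $a$ *errs* on $y$ if $L(a,y)>0$. The learner sees the feedback but not the loss.

**Models and Mistake Bounds.** Context enters through $N$ models. In each round, each model issues a prediction from a finite set $B$. Prediction $b$ asserts that the outcome lies in a nonempty set $Y_b\subseteq Y$. For a classifier, $Y_b$ is a single outcome. For a policy, $b$ is an action and $Y_b$ is the set on which it does not err. For a risk score, $Y_b$ is the set of behaviors consistent with the score. A *problem* $P$ consists of $A,Y,H,L$ and these sets.

**Hellinger Distance.** For nonnegative measures on a finite set, write $|f|$ for total mass and $h^2(f,g)=\sum_\sigma(\sqrt{f(\sigma)}-\sqrt{g(\sigma)})^2$. Then $h$ is a metric and $h^2\le|f|+|g|$. If $|f|=|g|$, then $h^2\le\sum f\ln(f/g)$. For probability measures, total variation is at most $h$. For every event $S$,
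$$h^2(f,g)\ge\big(\sqrt{f(S)}-\sqrt{g(S)}\big)^2\ge\frac{(f(S)-g(S))^2}{2(f(S)+g(S))},\tag{1}$$
and the second inequality is tight within a factor of $2$. Finally,
$$h^2(f/|f|,\,g/|g|)\le4h^2(f,g)/|f|.\tag{2}$$

**Semialgebraic Functions.** We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- A function defined by polynomial inequalities and quantifiers is semialgebraic. Its graph lies in the zero set of a nonzero polynomial.
- From a semialgebraic family of nonempty sets, points can be chosen semialgebraically.
- For small $\delta>0$, a semialgebraic function of $\delta$ either vanishes identically or equals $(c+o(1))\delta^q$ with $c\ne0$ and $q$ rational. We call $q$ its *order*. The zero function has order $\infty$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the problem and the bias.

## 4. Modeling a Biased Lottery

Fix $\Gamma\in[1,\infty)$, known to the learner. The adversary secretly chooses a correct model $J$. Each of $T$ rounds then proceeds as follows.

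1. The adversary announces the predictions $b_t^1,\dots,b_t^N$.
2. The learner requests a distribution $p_t$ on $A$, as a function of what it has seen.
3. The adversary secretly chooses $y_t\in Y_{b_t^J}$ and factors $\gamma_t\in[1,\Gamma]^A$.
4. The action $a_t$ is drawn with probability proportional to $\gamma_t(a)p_t(a)$. The learner sees $a_t$ and $\sigma_t=H(a_t,y_t)$.

The adversary may be adaptive and randomized. The lottery is the learner's only source of randomness. The case $\Gamma=1$ is ordinary randomized learning. A panel of judges that releases with probability $1/10$ when $1/2$ was intended corresponds to $\Gamma=9$.

Unlimited bias would let the adversary choose any action in the support of $p_t$. We therefore define $\Gamma=\infty$ by requiring $p_t$ to be a point mass, so that the learner is deterministic.

Let $M_\Gamma(T,N)$ be the minimax expected number of mistakes. It is nondecreasing in $\Gamma$, $T$ and $N$.

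## 5. A One-Round Form of the Problem

Put $G=4\Gamma^2$ for finite $\Gamma$, and $G=4$ for $\Gamma=\infty$.

**Definition 3 (Scenario)** *A $\Gamma$-scenario consists of a probability vector $w$ on $B$ and measures $u_b^a$ on $Y_b$, for $a\in A$ and $b\in B$, with $|u_b^a|\in[1/G,G]$. If $\Gamma$ is finite, we also require $u_b^a\le\Gamma u_b^{a'}$ pointwise for all $a,a',b$.*

Here $w$ represents uncertainty about the correct prediction, and $u_b^a$ weights the outcomes that accompany action $a$. Let $f_b^a$ be the image of $u_b^a$ under $H(a,\cdot)$. The *mistake rate* and the *information* of $a$ are
$$\ell_a=\sum_bw_b\,u_b^a(a\text{ errs}),\qquad I_a=\sum_{b,c}w_bw_c\,h^2(f_b^a,f_c^a).$$
Throughout, $b_0$ denotes a prediction of largest weight. For every measure $f$,
$$I_a\le4\sum_bw_bh^2(f_b^a,f),\qquad\sum_bw_bh^2(f_b^a,f_{b_0}^a)\le|B|\,I_a.\tag{3}$$
Define
$$D_\Gamma(\lambda)=\max\big\{\min_a\ell_a:\ \lambda I_a\le\ell_a\text{ for all }a\big\}.$$
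The maximum is over $\Gamma$-scenarios, and the feasible set is compact and nonempty.

### 5.1. An algorithm

**Lemma 4** *For every $\lambda>0$, $\ M_\Gamma(T,N)\le TD_\Gamma(\lambda)+(32\lambda+4)\ln N+1$.*

**Proof** Write $D=D_\Gamma(\lambda)$ and $\Lambda=32\lambda+4$. By the definition of $D$, every scenario has an action with $\ell_a\le D+\lambda I_a$.

Fix $w$ and let $Z=\{(b,y):w_b>0,\ y\in Y_b\}$. An *update* is a positive function $g(b,\sigma)$ with $\sum_bw_bg(b,\sigma)=1$ for every $\sigma$. Set
$$c_{a,g}(b,y)=\mathbf 1[a\text{ errs on }y]-\Lambda\ln g(b,H(a,y))-D-1/T.$$
We will find a distribution $p$ and updates $g_a$ such that
$$\sum_a\gamma(a)p(a)\,c_{a,g_a}(z)\le0\quad\text{for all }z\in Z\text{ and }\gamma\in[1,\Gamma]^A.\tag{4}$$
For $\Gamma=\infty$, this means a single action and update with $c_{a,g}\le0$ on $Z$.

*Replying to a mixed adversary.* Let $(\nu^a)_{a\in A}$ be measures on $Z$. For finite $\Gamma$, assume $|\nu^a|\in[1,\Gamma]$ and $\nu^a\le\Gamma\nu^{a'}$. For $\Gamma=\infty$, assume only $|\nu^a|=1$. We claim that
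$$\inf_{a,g}\langle\nu^a,c_{a,g}\rangle\le-1/T.\tag{5}$$

Put $\tilde u_b^a=\nu^a(b,\cdot)/w_b$, with feedback image $\tilde f_b^a$. Let $f^a=\sum_bw_b\tilde f_b^a$ and $V_a=\sum_bw_bh^2(\tilde f_b^a,f^a)$. Letting $g(b,\sigma)$ approach $\tilde f_b^a(\sigma)/f^a(\sigma)$, and bounding relative entropy below by $h^2$, gives
$$\sup_g\sum_{b,y}\nu^a(b,y)\ln g(b,H(a,y))\ge V_a.$$

Call $(a,b)$ *balanced* if $|\tilde u_b^a|/|f^a|\in[1/4,4]$. By (1), an unbalanced pair satisfies
$$h^2(\tilde f_b^a,f^a)\ge\tfrac14\max(|\tilde u_b^a|,|f^a|).$$
Set $u_b^a=\tilde u_b^a$ if $(a,b)$ is balanced, or if $\Gamma$ is finite and some $(a',b)$ is balanced. In all other cases, let $u_b^a$ be a unit mass at a fixed point of $Y_b$. This defines a $\Gamma$-scenario.

Each replaced pair has $|\tilde u_b^a|\le4h^2(\tilde f_b^a,f^a)$ and $h^2(f_b^a,f^a)\le2|f^a|\le8h^2(\tilde f_b^a,f^a)$. Hence $\nu^a(a\text{ errs})\le\ell_a+4V_a$, and $I_a\le32V_a$ by (3). Some action therefore has $\nu^a(a\text{ errs})\le D+\Lambda V_a$. This proves (5).

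*Exchanging the order of play.* For finite $\Gamma$, consider the game with payoff $\gamma(a)c_{a,g}(z)$. The minimizer chooses $(a,g)$, and the maximizer chooses $(z,\gamma)$ from the finite set $Z\times\{1,\Gamma\}^A$. Each mixed strategy of the maximizer induces a family $\nu$ as above. By (5) and the minimax theorem, some finite mixture of pairs $(a,g)$ always has payoff at most $0$. Average the updates attached to each action. Convexity of $-\ln$ gives (4).

For $\Gamma=\infty$, suppose that no pair has $c_{a,g}\le0$ on $Z$. The same minimax argument, applied to each $a$ separately, gives probability measures $\nu^a$ with $\langle\nu^a,c_{a,g}\rangle\ge0$ for all $g$. This contradicts (5).

*The algorithm.* Start with uniform weights $\rho_1$ on the models. In round $t$, let $w_b$ be the total weight of the models predicting $b$. Request the distribution $p$ from (4), and set
$$\rho_{t+1}(j)=\rho_t(j)\,g_{a_t}(b_t^j,\sigma_t).$$
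The weights stay positive and sum to one. By (4), the probability of a mistake in round $t$ is at most $D+1/T+\Lambda\,\mathbb E\ln(\rho_{t+1}(J)/\rho_t(J))$. Summing over $t$ proves the lemma. ∎

### 5.2. A lower bound

**Lemma 5** *Suppose that $m=\min(\lambda,TD_\Gamma(\lambda))$ exceeds a sufficiently large constant. Then one randomized adversary with $T^2$ models forces $\Omega(m)$ expected mistakes on every learner.*

**Proof** Take a scenario achieving $D_\Gamma(\lambda)$. Since $m\le GT$, the horizon $T$ is large. Draw all predictions independently from $w$, and draw $J$ uniformly.

With $b=b_t^J$, the adversary draws $y_t$ proportionally to $\sum_ap_t(a)u_b^a(y)$. For finite $\Gamma$ it takes $\gamma_t(a)$ proportional to $u_b^a(y_t)$, which is allowed. The law of $(a_t,y_t)$ is then proportional to $p_t(a)u_b^a(y)$. Let $\mathbb P_j$ be the law of the learner's observations given $J=j$. Let $\mathbb P_0$ be their law when $b_0$ is used in place of $b_t^J$ in every round.

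Define
$$x(p,b)=\sum_ap(a)\,u_b^a(a\text{ errs}),\qquad z(p,b)=\sum_ap(a)\,h^2(f_b^a,f_{b_0}^a).$$
Their averages over $b\sim w$ satisfy $\bar x(p)\ge D_\Gamma(\lambda)$ and $\bar z(p)\le|B|\bar x(p)/\lambda$. Under $\mathbb P_j$, the conditional probability of a mistake is at least $x(p_t,b_t^j)/G$. By (2), the conditional laws of $(a_t,\sigma_t)$ under $\mathbb P_j$ and $\mathbb P_0$ have squared distance $h_t^2\le4Gz(p_t,b_t^j)$.

Let $\eta=1/(1344G|B|)$, and let $\tau\le T$ be the first time at which $\sum_{t\le\tau}\bar x(p_t)\ge\eta m$. Put $X_j=\sum_{t\le\tau}x(p_t,b_t^j)$ and $Z_j=\sum_{t\le\tau}z(p_t,b_t^j)$.

*Most models are nearly independent of the requests.* Let $W$ record $\tau$ and all the $p_t$, rounded down to multiples of $T^{-2}$. Rounding changes the sums above by $O(1/T)$, and $W$ has entropy $O(T\log T)$. The $T^2$ prediction sequences $b^j$ are independent, so under $\mathbb P_0$ their mutual informations with $W$ sum to $O(T\log T)$. By Pinsker's inequality, for at least half of all $j$ the pair $(b^j,W)$ is within $o(1)$ in total variation of an independent pair. Fix such a $j$.

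For the independent pair, condition on $W$. The rounded $X_j$ is a sum of independent terms in $[0,G]$, with mean at least $\eta m-o(1)$. The rounded $Z_j$ has mean at most $|B|(\eta m+G)/\lambda\le2|B|\eta$. By the inequalities of Chebyshev and Markov, for large $m$ the event
$$S=\{X_j\ge\eta m/2,\ Z_j\le21|B|\eta\}$$
has $\mathbb P_0(S)\ge3/4$.

*Changing measure.* Stop after round $\tau$, or earlier, just before the first draw that would take $\sum_tz(p_t,b_t^j)$ above $21|B|\eta$. The stopped process determines $S$, and along it $\sum_th_t^2\le1/16$. The square root of the likelihood ratio, divided by $\prod_t(1-h_t^2/2)$, is a $\mathbb P_0$-martingale of mean one. So the square root itself has mean at least $31/32$, and the stopped laws are within $1/4$ in total variation.

Thus $\mathbb P_j(S)\ge1/2$. Averaging over $J$ gives at least $\eta m/(8G)$ expected mistakes. ∎

### 5.3. The exponent

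The function $D_\Gamma$ is bounded, nonincreasing and semialgebraic. If it vanishes for large $\lambda$, put $\kappa_\Gamma=0$. Otherwise $D_\Gamma(\lambda)\asymp\lambda^{-1/\kappa_\Gamma}$, where $\kappa_\Gamma$ is a positive rational or $\infty$. We call $\kappa_\Gamma$ the *hardness*, and set
$$\alpha(\Gamma)=\kappa_\Gamma/(1+\kappa_\Gamma)\in[0,1].$$

**Theorem 6** *Fix a problem and $\Gamma\in[1,\infty]$, and let $\alpha=\alpha(\Gamma)$. For large $T$ and $T^2\le N\le2^T$,*
$$M_\Gamma(T,N)\lesssim T^\alpha(\ln N)^{1-\alpha},\qquad\text{and if }\alpha>0,\quad M_\Gamma(T,N)\gtrsim T^\alpha\Big(\frac{\ln N}{\ln T}\Big)^{1-\alpha}.$$
*The function $\Gamma\mapsto\alpha(\Gamma)$ is nondecreasing and takes finitely many values.*

**Proof** For the upper bound, use Lemma 4 with $\lambda=(T/\ln N)^\alpha$, or with a large constant if $\alpha=0$.

For the lower bound, use $r=\lfloor\frac12\log_TN\rfloor$ blocks of length $T_0=\lfloor T/r\rfloor$. Index models by $r$-tuples, with one coordinate for each block. Run independent copies of the adversary of Lemma 5 with $\lambda=T_0^\alpha$. This uses $T_0^{2r}\le N$ models and forces $\Omega(rT_0^\alpha)$ mistakes.

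Monotonicity of $\alpha$ follows from that of $M_\Gamma$. Finally, $F(\Gamma,\lambda,D_\Gamma(\lambda))=0$ for some nonzero polynomial $F$. For all but finitely many $\Gamma$, the polynomial $F(\Gamma,\cdot,\cdot)$ is nonzero. If also $\kappa_\Gamma>0$, two of its monomials $\lambda^iD^j$ must grow at the same rate. This leaves finitely many possibilities for $\kappa_\Gamma$. ∎

Say that $\kappa\in(0,\infty)$ is *attained* at $\Gamma$ if there are $\Gamma$-scenarios, indexed by small $\delta>0$, with
$$\ell_a\gtrsim\delta\quad\text{and}\quad I_a\lesssim\delta^\kappa\ell_a\qquad\text{for all }a.\tag{6}$$
Taking $\lambda\asymp\delta^{-\kappa}$ shows that this holds exactly when $\kappa\le\kappa_\Gamma$. For rational $\kappa$ we can, and always will, choose the family semialgebraically. We then write $\theta_b$ for the order of $w_b$.

## 6. The Possible Exponents

In terms of hardness, the set $E_s$ becomes
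$$K_s=(\mathbb Q\cap[0,s])\cup\{s+1/n:n\ge1\}\cup\{\infty\}.$$
Its gaps come from one rounding lemma.

**Lemma 7** *Let $0<\epsilon\le1$ and $n=\lfloor1/\epsilon\rfloor$. There is a nondecreasing map $R:[0,1]\to[0,1]$, with $R(0)=0$ and $R(1-z)=1-R(z)$, such that*
$$\epsilon+\sum_iz_i\le1\quad\Longrightarrow\quad\frac1n+\sum_iR(z_i)\le1.$$

**Proof** Put $R(z)=\lfloor z/\epsilon\rfloor/n$ for $z<1/2$, and extend by symmetry, with $R(1/2)=1/2$. This map is nondecreasing because $\lfloor1/(2\epsilon)\rfloor\le n/2$.

At most one $z_i$ is at least $1/2$. Call it $z$, or put $z=0$ if there is none. Summing over the other terms gives
$$1+\sum\lfloor z_i/\epsilon\rfloor\le\lfloor(1-z)/\epsilon\rfloor\le n(1-R(z)).$$
The last inequality holds in each of the cases $z=0$, $z=1/2$ and $z>1/2$. Divide by $n$. ∎

Monotonicity and symmetry also give $R(z)+R(z')\le1$ whenever $z+z'\le1$.

The next three proofs share a plan. Start from a family attaining a finite hardness $s+\epsilon$, with $\epsilon>0$. Extract inequalities among orders, of the form in Lemma 7. Round them to build a family attaining $s+1/n$. Since $1/n\ge\epsilon$, this forces $\epsilon=1/n$.

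We may assume $\epsilon\le1$. Otherwise no inequality of that form can hold, so none is extracted. The same construction, with $R$ the identity, then has $I_a=0<\ell_a$ for all $a$, which makes the hardness infinite.

### 6.1. Any finite bias

**Lemma 8** *If $\Gamma<\infty$, then $\kappa_\Gamma\in K_2$.*

**Proof** Suppose $\kappa_\Gamma=2+\epsilon$. For each triple $(a,b,\sigma)$, consider the following linear forms in the array $u=(u_b^a)$:
$$r=f_b^a(\sigma)-f_{b_0}^a(\sigma),\qquad m=f_b^a(\sigma)+f_{b_0}^a(\sigma).$$
By (1) and (3), $I_a\asymp\sum_{b,\sigma}w_br^2/m$, with $0/0=0$.

For small $\delta$, the prediction $b_0$ and the signs of all the forms $r$ are fixed. The scenario constraints and these weak sign conditions define a polytope containing $u$. Write $u=\sum_v\mu_vv$ as a semialgebraic convex combination of its vertices, and let $\xi_v$ be the order of $\mu_v$. There is no cancellation in any form that has constant sign on the polytope. Its order at $u$ is the least $\xi_v$ among the vertices where it is nonzero.

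*Retain* the predictions with $\theta_b\le1$ and the vertices with $\xi_v\le1$. For each $a$, some term of $\ell_a$ determines its order:
$$\theta_{b(a)}+\xi_{v(a)}\le1.$$
Consider a triple $(a,b,\sigma)$ with $b$ retained, and a retained vertex $v$ with $r(v)\ne0$. Since $m\ge|r|$, the order of $m$ is $\xi_{v'}\le\xi_v$ for some vertex with $m(v')>0$. Condition (6) gives
$$\theta_b+2\xi_v-\xi_{v'}\ge2+\epsilon+\theta_{b(a)}+\xi_{v(a)},$$
or equivalently
$$\epsilon+(1-\theta_b)+2(1-\xi_v)+\xi_{v'}+\theta_{b(a)}+\xi_{v(a)}\le1.$$

Now take $w_b\propto\delta^{R(\theta_b)}$ and $\mu_v\propto\delta^{R(\xi_v)}$ on the retained indices, and zero elsewhere. Both normalizers are $\asymp1$, since each collection contains an order equal to zero. In the new scenario,
$$\ell_a\gtrsim\delta^{R(\theta_{b(a)})+R(\xi_{v(a)})}\ge\delta.$$
By Lemma 7,
$$w_br^2/m\lesssim\max_v\delta^{R(\theta_b)+2R(\xi_v)-R(\xi_{v'})}\lesssim\delta^{2+1/n}\ell_a.$$
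So $2+1/n$ is attained. ∎

### 6.2. Between the jumps

A little extra bias can erase any small relative difference between feedback measures. This removes one factor of $\delta$ from the calculation.

**Lemma 9** *If $\Gamma<\Gamma'<\infty$ and $\kappa_\Gamma=\kappa_{\Gamma'}$, then $\kappa_\Gamma\in K_1$.*

**Proof** Suppose $\kappa_\Gamma=1+\epsilon$. Write each nonzero mass as $u_b^a(y)\sim c_{by}^a\delta^{\xi_{by}}$. The order does not depend on $a$, and $c_{by}^a\le\Gamma c_{by}^{a'}$. Retain the predictions with $\theta_b\le1$ and the pairs with $\xi_{by}\le1$. Each $\ell_a$ has order $\theta_{b(a)}+\xi_{b(a)y(a)}\le1$, for some outcome $y(a)$ on which $a$ errs.

For retained $b$, call $(a,b,\sigma)$ *matched* if $f_b^a(\sigma)/f_{b_0}^a(\sigma)\to1$. For an unmatched triple, the corresponding term of $h^2$ is comparable to the larger of the two masses. So (6) shows that every retained pair $(b',y)$ with $b'\in\{b,b_0\}$ and $H(a,y)=\sigma$ satisfies
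$$\epsilon+(1-\theta_b)+(1-\xi_{b'y})+\theta_{b(a)}+\xi_{b(a)y(a)}\le1.\tag{7}$$

For a small constant $\eta>0$, define on the retained indices
$$w_b\propto\delta^{R(\theta_b)},\qquad u_b^a(y)=c_{by}^a\,\eta^{\xi_{by}}\,\delta^{R(\xi_{by})},$$
and put zero elsewhere.

The two old masses of a matched triple had the same order $\xi$ and the same leading coefficient $c$. If $\xi>1$, both new masses vanish. Otherwise, since $R$ is nondecreasing, both equal $(c+o(1))\eta^\xi\delta^{R(\xi)}$ as $\eta\to0$, uniformly in $\delta\le1$. Make them equal by multiplying $u_b^a$ on $\{y:H(a,y)=\sigma\}$ by a factor $1+o(1)$.

The total masses are now within $o(1)$ of the limits of the old total masses. For a small enough fixed $\eta$, we therefore have a family of $\Gamma'$-scenarios. As before, $\ell_a\gtrsim\delta$. Matched triples contribute nothing to the sum in (3). By (7) and Lemma 7, each unmatched triple contributes $O(\delta^{1+1/n}\ell_a)$. So $1+1/n\le\kappa_{\Gamma'}=\kappa_\Gamma$. ∎

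### 6.3. No lottery

**Lemma 10** *We have $\kappa_\infty\in K_0$.*

**Proof** Suppose $\kappa_\infty=\epsilon$. Fix $a$ and put $f=f_{b_0}^a$. Let $U_\sigma$ be the total weight of the predictions under which $a$ cannot receive feedback $\sigma$. Let $W_\sigma$ be the total weight of those under which $a$ can both receive $\sigma$ and err. By (3) and the inequality $x\le2y+2(\sqrt x-\sqrt y)^2$,
$$\sum_\sigma f(\sigma)U_\sigma\le|B|I_a,\qquad\ell_a\le2\sum_\sigma f(\sigma)W_\sigma+2|B|I_a.$$
Since $I_a=o(\ell_a)$, condition (6) gives
$$\sum_\sigma f(\sigma)W_\sigma\gtrsim\sum_\sigma f(\sigma)\,(\delta+\delta^{-\epsilon}U_\sigma).$$
So some symbol $\sigma(a)$ has $W_{\sigma(a)}\gtrsim\delta+\delta^{-\epsilon}U_{\sigma(a)}$.

Let $b(a)$ be the heaviest prediction counted in $W_{\sigma(a)}$. Then $\theta_{b(a)}\le1$. Every $b$ counted in $U_{\sigma(a)}$ with $\theta_b\le1$ satisfies
$$\epsilon+(1-\theta_b)+\theta_{b(a)}\le1.$$

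Take $w_b\propto\delta^{R(\theta_b)}$ when $\theta_b\le1$, and zero otherwise. Let each $u_b^a$ be a unit point mass that produces $\sigma(a)$ if possible, and that also makes $a$ err when $b=b(a)$. Then $\ell_a\ge w_{b(a)}\gtrsim\delta$. With the new weights, (3) and Lemma 7 give $I_a\le8U_{\sigma(a)}\lesssim\delta^{1/n}\ell_a$. ∎

Combining these lemmas with Theorem 6 gives the first half of the classification.

**Theorem 11** *For every problem, $\alpha(\Gamma)\in E_2$ at every finite $\Gamma$, and $\alpha(\infty)\in E_0$. Moreover, $\alpha(\Gamma)\in E_1$ at every finite $\Gamma$ where $\alpha$ is right-continuous, hence at all but finitely many $\Gamma$.*

In particular, a problem with fair exponent above $2/3$ has a linear mistake bound under every $\Gamma>1$. A problem with fair exponent above $1/2$ has a linear mistake bound for deterministic learners.

## 7. Problems with Prescribed Exponents

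Put $s(1)=2$, $s(\infty)=0$, and $s(\Gamma)=1$ for $1<\Gamma<\infty$.

### 7.1. Ladders

Choose *grades* $s_1,\dots,s_n\in\{0,1,2\}$. The *ladder* with these grades has predictions $0,1,\dots,n$ and $*$. In a *cyclic* ladder, $n\ge2$ and the predictions $0$ and $n$ are identified.

An outcome is a triple $(b,z,z')$, where $b\in B$ and $z\le z'$ are vectors in $\{0,1\}^n$. For each $1\le i\le n$ we require:

- $z_i=z_i'$ if $b=i$;
- $z_i=0$ if $s_i\le1$;
- $z_i'=1$ if $s_i=0$ and $b\ne i$.

The set $Y_b$ consists of the outcomes with first coordinate $b$. The actions are as follows, for $1\le i\le n$.

| Action | Errs when | Reveals |
|---|---|---|
| $\mathtt{guess}_i$ | $z_i\ne z_i'$ | nothing |
| $\mathtt{probe}_i$ | $b=i-1$ | $z_i$ |
| $\mathtt{probe}_i'$ | $b=i-1$ | $z_i'$ |
| $\mathtt{stop}$ | $b=n$ | nothing |

**Lemma 12** *For a rational $\kappa>0$, consider the inequalities*
$$\theta_i\ge\theta_{i-1}+\kappa-s_i\tag{8}$$
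*in variables $\theta_0,\dots,\theta_n\in[0,1]$, with $\theta_0=\theta_n$ in the cyclic case. If $\kappa$ is attained at $\Gamma$, the inequalities with $s_i\le s(\Gamma)$ have a common solution. If all the inequalities have a common solution, then $\kappa$ is attained at $\Gamma=1$.*

**Proof** Suppose that $\kappa$ is attained. The probes and $\mathtt{stop}$ show that $w_i\gtrsim\delta$ for $0\le i\le n$, so the orders $\theta_i$ lie in $[0,1]$. Let $I$ be the total information of the two probes with index $i$. Then $I\lesssim\delta^\kappa w_{i-1}$. It suffices to show $I\gtrsim w_i\delta^{s_i}$ whenever $s_i\le s(\Gamma)$.

If $s_i=0$, the bit $z_i'$ reveals whether $b=i$. So $I\gtrsim w_i(1-w_i)\gtrsim\min(w_i,w_{i-1})$. Since $I=o(w_{i-1})$, we get $I\gtrsim w_i$.

If $s_i=1$ and $\Gamma<\infty$, the action $\mathtt{guess}_i$ shows that the event $z_i'=1$ has $w$-averaged mass $\gtrsim\delta$. The same holds for the measures of $\mathtt{probe}_i'$, which are comparable. Prediction $i$ excludes this event, so $I\gtrsim w_i\delta$.

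If $s_i=2$ and $\Gamma=1$, the measures do not depend on the action. For each prediction $c$,
$$u_c(z_i\ne z_i')=(u_c-u_i)(z_i'=1)-(u_c-u_i)(z_i=1).$$
By (1) and Jensen's inequality, $I\gtrsim w_i\sum_cw_c\,u_c(z_i\ne z_i')^2\gtrsim w_i\delta^2$.

Conversely, given a solution, take $w_*\propto1$ and $w_i\propto\delta^{\theta_i}$. Under $u_b$, let the pairs $(z_i,z_i')$ be independent. For $b\ne i$, let the two bits differ with probability $\delta$, or with probability one if $s_i=0$. When they agree, let their value be a fair bit if $s_i=2$, and zero otherwise.

Every action then has $\ell_a\gtrsim\delta$. For a probe with index $i$, all predictions except $i$ give the same feedback law. Its squared distance from the law under $i$ is $O(\delta^{s_i})$. So (8) implies (6). ∎

**An Illustration.** Take $n=1$ and $s_1=2$, with $w_1\asymp\delta$. Both $\mathtt{guess}_1$ and $\mathtt{stop}$ err at rate about $\delta$. To find the correct model, the learner must detect a shift of order $\delta$ in a fair bit, on a $\delta$ fraction of the rounds. This takes about $\delta^{-3}$ costly probes. Balancing against $\delta T$ gives $T^{3/4}$. Any bias can hide the shift completely.

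Call a problem *proper* if each prediction $b$ has an action that never errs on $Y_b$. Ladders are proper.

**Lemma 13** *For each $\kappa\in K_2$ there is a proper problem $P_\kappa$ with fair hardness $\kappa$. At every $\Gamma$, its hardness is at most the least element of $K_{s(\Gamma)}\cap[\kappa,\infty]$.*

**Proof** For $\kappa=0$, use a problem with no losses. For $\kappa=\infty$, use guessing a bit with no feedback, where the models predict the bit.

Suppose $\kappa=s+1/n$ with $s\in\{0,1,2\}$. Use the noncyclic ladder with $n$ grades equal to $s$. The values $\theta_i=i/n$ solve (8). If $s(\Gamma)\ge s$, summing (8) bounds the hardness by $s+1/n$. If $s(\Gamma)<s$, the claimed bound is $\infty$.

In the remaining case, $\kappa=s+\epsilon$ is rational, with $s\in\{0,1\}$, $0<\epsilon<1$ and $1/\epsilon\notin\mathbb Z$. Use a cyclic ladder whose length is the denominator of $\kappa$, with
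$$s_i=\lfloor i\kappa\rfloor-\lfloor(i-1)\kappa\rfloor\in\{s,s+1\}.$$
The values $\theta_i=i\kappa-\lfloor i\kappa\rfloor$ solve (8). If $s(\Gamma)>s$, summing around the cycle bounds the hardness by $\kappa$. If $s(\Gamma)=s$, sum over the first $\lfloor1/\epsilon\rfloor$ indices, which all have grade $s$. This gives the required bound $s+1/\lfloor1/\epsilon\rfloor$. If $s(\Gamma)<s$, the claimed bound is again $\infty$. ∎

### 7.2. Placing the jumps

We next add free feedback that a sufficiently biased lottery can make useless. In both constructions, a learner for $P$ can be run on the new problem $P'$ by ignoring the addition. Thus $\kappa_\Gamma(P')\le\kappa_\Gamma(P)$ for every $\Gamma$.

**Lemma 14** *Let $P$ be proper, and let $\Gamma^*>1$ be rational or infinite. There is such a $P'$ with $\kappa_\Gamma(P')=0$ for $\Gamma<\Gamma^*$, and $\kappa_\Gamma(P')\ge\kappa_1(P)$ for $\Gamma\ge\Gamma^*$.*

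**Proof** Attach a list of *tips* to each outcome. If $\Gamma^*=p/q$, prediction $b$ allows any list that contains $b$ exactly $p$ times and every other prediction exactly $q$ times. If $\Gamma^*=\infty$, it allows the lists $(b,\bot)$ and $(\bot,b)$, and we put $p=1$ and $q=0$. The action $(a,i)$ behaves as $a$ and also reveals the $i$th tip.

Let $\Gamma=\Gamma^*$ be finite. For the action $(a,i)$, make the $i$th tip uniform on $B$ and arrange the other tips uniformly at random. The probability of any given list varies with $i$ by a factor of at most $p/q$. If $\Gamma^*=\infty$, put $\bot$ in position $i$ instead. In both cases, the product with a $1$-scenario of $P$ is a $\Gamma^*$-scenario with the same mistake rates and information. This proves the second claim.

Now let $\Gamma<\Gamma^*$ and take any scenario. Choose $a$ that never errs on $Y_{b_0}$, so that $\ell_{(a,i)}\le G(1-w_{b_0})$. Put
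$$\phi_b(c)=\sum_iu_b^{(a,i)}(\text{the }i\text{th tip is }c).$$
Consider an outcome allowed by $b$ whose least mass over $i$ is $\mu$. It contributes at least $p\mu$ to $\phi_b(b)$, and at most $q\Gamma\mu$ to $\phi_b(c)$ for $c\ne b$. Hence
$$\phi_b(b)-\phi_b(c)\ge(p-q\Gamma)/(\Gamma G)>0.$$
So the vectors $\phi_b$ for different $b$ are a constant distance apart. By (1), some $i$ has $I_{(a,i)}\gtrsim1-w_{b_0}\gtrsim\ell_{(a,i)}$. No positive $\kappa$ is attained. ∎

**Lemma 15** *Let $P$ be proper and let $r\ge1$ be an integer. There is such a $P'$ with $\kappa_1(P')\le1/(2^r-1)$, and $\kappa_\Gamma(P')\ge\kappa_1(P)$ for every $\Gamma>1$.*

**Proof** Prediction $b$ allows the outcomes $(b,y,x)$, where $y\in Y_b$ and $x\in\{-1,0,\dots,r\}$ is a *level*. The actions are $(a,j,c)$, with $1\le j\le r$ and $c\in B$. Such an action errs exactly when $x=r$ and $a$ errs on $y$. It reveals $H(a,y)$ and one extra bit. The bit is $1$ if $x=j-1$, or if $x=j$ and $b=c$.

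Let $\Gamma>1$. Give the levels probabilities $\mu_{-1}=\mu_0$ and $\mu_j=\eta^j\mu_0$. For the action $(a,j,c)$ and the prediction $b=c$, move mass $\mu_j$ from level $j-1$ to level $-1$. The extra bit now has the same law under every prediction, and each mass has changed by a factor in $[1-\eta,1+\eta]$. For small $\eta$, the product with a $1$-scenario of $P$ is a $\Gamma$-scenario. Information is unchanged, and mistake rates are multiplied by the constant $\mu_r$. This proves the second claim.

Now take any $1$-scenario, and choose $a$ that never errs on $Y_{b_0}$. Fix $b\ne b_0$. Let $m_j$ be the mass of level $j$ under $u_b+u_{b_0}$. Let $e_b$ be the largest squared Hellinger distance between their feedback measures, over the actions $(a,j,c)$. Let $\beta(c)$ be the mass that $u_b-u_{b_0}$ gives to the event that the bit of $(a,j,c)$ is $1$.

Then $\beta(b)-\beta(b_0)=m_j$, so (1) gives $m_j^2\lesssim e_b(m_{j-1}+m_j)$. Since $m_0$ and $e_b$ are bounded, induction gives $m_j\lesssim e_b^{1-2^{-j}}$. All the actions $(a,j,c)$ have the same mistake rate $\ell$. By Jensen's inequality and (3),
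$$\ell\lesssim\sum_{b\ne b_0}w_be_b^{1-2^{-r}}\lesssim\big(\max_{j,c}I_{(a,j,c)}\big)^{1-2^{-r}}.$$
Together with (6), this gives $\delta^{1/(2^r-1)}\lesssim\delta^\kappa$ for every attained $\kappa$. ∎

We can now prove the converse of Theorem 11.

**Theorem 16** *Let $\alpha^*:[1,\infty]\to[0,1]$ be nondecreasing, take finitely many values, and satisfy $\alpha^*(\Gamma)\in E_{s(\Gamma)}$ for all $\Gamma$. Suppose that on $(1,\infty)$ it is right-continuous and jumps only at rational points, and that at $1$ it is positive or continuous. Then some finite problem has $\alpha=\alpha^*$.*

**Proof** The *product* of two problems plays both in each round, shows both feedbacks, and errs if either component errs. Its hardness is the larger of the two. For the lower bound, extend a scenario of one component by a fixed prediction and outcome of the other. For the upper bound, run both learners and request $p\otimes p'$. The first learner faces the factors $\sum_{a'}p'(a')\gamma(a,a')\in[1,\Gamma]$, and similarly for the second. So their mistake bounds add, and Theorem 6 applies.

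Let $\kappa^*$ be the hardness corresponding to $\alpha^*$. Take the product of the following problems:

- $P_{\kappa^*(1)}$;
- if there is a jump at $1$, the result of applying Lemma 15 to $P_{\kappa^*(1+)}$, with $1/(2^r-1)\le\kappa^*(1)$;
- for each jump $\Gamma^*\in(1,\infty]$, the result of applying Lemma 14 to $P_{\kappa^*(\Gamma^*)}$ at $\Gamma^*$.

At each $\Gamma$ we have $\kappa^*(\Gamma)\in K_{s(\Gamma)}$. Lemmas 13–15 therefore show that no factor has hardness above $\kappa^*(\Gamma)$. The factor belonging to the current step has hardness at least $\kappa^*(\Gamma)$. ∎

In particular, every element of $E_2$, $E_1$ and $E_0$ occurs in its row of the table in Section 1.

## 8. Predictive Policing

In the model of Ensign et al. (2018), an action $a$ allocates $k\ge1$ officers to $d\ge2$ regions. An outcome $o$ is a vector of integer crime counts. The feedback is the coordinatewise minimum of $a$ and $o$, and $a$ errs when some crime goes uncaught.

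Our models are patrol policies. A prediction is an allocation $b$, with $Y_b=\{o:o\le b\}$. The correct policy is optimal in every round, so the number of uncaught crimes is the strong regret. It lies between the number of mistakes and $k$ times that number.

**Theorem 17** *Predictive policing has $\alpha(\Gamma)=1/3$ for every finite $\Gamma$, and $\alpha(\infty)=1$. For finite $\Gamma$ and all $N\ge2$, with an absolute constant,*
$$M_\Gamma(T,N)=O\big(\Gamma^{8/3}k^{4/3}d\;T^{1/3}(\ln N)^{2/3}+\Gamma^2k^2d\ln N\big).$$

**Proof** A *slot* is a pair $e=(i,j)$ with $1\le i\le d$ and $1\le j\le k$. An allocation $a$ *covers* it if $a_i\ge j$. Take a scenario with $\lambda I_a\le\ell_a$ for all $a$, and fix any action $a_0$. Put $q_e=\sum_bw_bu_b^{a_0}(o_i\ge j)$, and let $v_e$ be the weight of the predictions that do not cover $e$. Then
$$\ell_a\le\Gamma kd\max_{e\text{ not covered by }a}q_e,\qquad I_a\ge v_eq_e/\Gamma\quad\text{if }a\text{ covers }e.\tag{9}$$
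The second bound holds because $a$ observes the event $o_i\ge j$, which the predictions counted in $v_e$ exclude.

Put $C=\Gamma^2kd$ and assume $\lambda\ge2kC$. Sort the slots by decreasing $q_e$, breaking ties toward smaller $j$. The first $k$ slots form an allocation $a$. The next has the form $e=(i,a_i+1)$. If $q_e=0$, then $\ell_a=0$. Otherwise, by (9), every slot $e'$ covered by $a$ satisfies
$$v_{e'}q_{e'}\le Cq_e/\lambda,\tag{10}$$
and hence $v_{e'}\le C/\lambda$. No prediction covers $k+1$ slots, so $v_e\ge1-kC/\lambda\ge1/2$.

The predictions covering $e$ have weight at least $q_e/G$. Each of them omits the top slot of $a$ in some other region. So one such slot $e'$ has $v_{e'}\ge q_e/(kG)$, and (10) gives $q_{e'}\le kGC/\lambda$.

Move the officer from $e'$ to $e$, and call the resulting allocation $a'$. By (9), $\ell_{a'}\le\Gamma kd\,q_{e'}$ and $I_{a'}\ge q_e/(2\Gamma)$. Hence $q_e\le2Cq_{e'}/\lambda$. Since $\ell_a\le Cq_e$, we obtain
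$$D_\Gamma(\lambda)\le2kGC^3/\lambda^2.$$
Lemma 4 with $\lambda=2kC+C(kGT/\ln N)^{1/3}$ gives the stated upper bound.

For the lower bounds, put
$$b=(k,0,\dots,0),\qquad c=(k-1,1,0,\dots,0),\qquad o^\circ=(k-1,0,\dots,0).$$
Give prediction $c$ weight $\delta$, with outcome $c$. Give $b$ the remaining weight, with outcome $b$ with probability $\sqrt\delta$ and $o^\circ$ otherwise. Action $b$ has $\ell=\delta$ and $I\lesssim\delta^{3/2}$. Every other action has $\ell\gtrsim\sqrt\delta$ and $I\lesssim\delta$. So $\kappa_1\ge1/2$, and $\alpha(\Gamma)\ge1/3$ for all $\Gamma$.

For $\Gamma=\infty$, give $b$ and $c$ equal weight. Against action $b$, give them the outcomes $o^\circ$ and $c$ respectively. Against any other action, give them $b$ and $o^\circ$. Every action then has $I=0$ and $\ell\ge1/2$. ∎

## 9. Recidivism Prediction

In recidivism prediction, a model says whether the person will reoffend, so it names a single outcome. This alone guarantees stability.

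**Theorem 18** *If every $Y_b$ is a single outcome, then $\alpha$ is constant on $[1,\infty]$ and its value lies in $E_0$. For recidivism prediction, the value is $1/2$.*

**Proof** Take an $\infty$-scenario and normalize each $u_b^a$ to unit mass. Mistake rates change by bounded factors. By (2), information grows by at most a bounded factor. The normalized measures do not depend on $a$, so they form a $1$-scenario. Thus $\kappa_\infty\le\kappa_1$, and the first claim follows from Theorem 6 and Lemma 10.

For recidivism prediction, let $w$ be the weight of "no crime" in a normalized scenario. The action $\mathtt{keep}$ has $\ell=w$ and $I=0$. The action $\mathtt{release}$ has $\ell=1-w$ and $I=4w(1-w)$. Condition (6) requires $\delta\lesssim w\lesssim\delta^\kappa$, and $w=\delta$ attains $\kappa=1$. ∎

The value $1/2$ recovers the exponents of Helmbold et al. (2000) and Chase and Mehalel (2025). The first claim extends their agreement to any number of decisions and any feedback function.

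**Policy Implications.** Within these models, random release is unnecessary for the optimal exponent. A deterministic learner still has to release some people whom most models flag, but it can choose them by a published rule. Random patrols, on the other hand, are indispensable, although their odds need only be right to within a constant factor. The difference is that a correct patrol policy leaves the adversary a choice of outcomes.

A risk score that allows several behaviors leaves the same kind of choice. For such systems, Theorem 16 shows that a polynomial mistake bound under ideal randomization need not survive any bias at all. The function $D_\Gamma$ decides the question for a given system.

## 10. Discussion

The quality of a learner's randomness determines which mistake exponents are possible. The classification assumes a correct model and at least $T^2$ candidates. It leaves a factor of $\log T$ open, and its general constants depend on the problem. The algorithm keeps one weight for each model, so it is not efficient for very large classes.

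Theorem 16 leaves some boundary cases of the function $\alpha$ undetermined: irrational jump points, exceptional values at interior jumps, and a jump from zero at $\Gamma=1$. Our constructions also choose the sets $Y_b$ freely. If the predictions must be exactly the zero-loss sets of all the actions, Theorem 11 still applies, but we do not know which exponents occur.

The most useful extension would allow the best model to make errors. Bias may then force a learner to make a constant multiple of those errors, and it would be valuable to know that multiple as a function of $\Gamma$.
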